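# A KIRSZBRAUN-TYPE EXTENSION THEOREM FOR LIPSCHITZ-TYPE BIFUNCTIONS WITH EQUI-LIPSCHITZ CONVEX SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial subgradient extragradient algorithms evaluate an equilibrium bifunction outside the feasible set. In this paper, we ask whether a bifunction which is Lipschitz-type continuous on a closed convex subset of a Hilbert space, and convex in its second variable, extends to the whole space with both properties. If the bifunction is Lipschitz in its second variable, uniformly in the first, we give an explicit extension which increases the two Lipschitz-type constants by an arbitrarily small amount and preserves monotonicity and the solution set. The uniform Lipschitz condition is necessary on compact sets, and on bounded sets if the extension is to be bounded on bounded sets. We also show that a retraction formula independent of the bifunction is available for every closed convex set exactly in finite dimension. As an application, we prove a strong convergence theorem whose assumptions on the bifunction concern only the feasible set.

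**Keywords.** Equilibrium problem; Lipschitz-type continuity; Extension theorem; Delta-convex retraction; Inertial subgradient extragradient method.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. We write $P_C$ for the metric projection onto $C$ and put $d(x)=\|x-P_Cx\|$. The functions $\Theta(x,\cdot)$ are called the *sections* of a bifunction $\Theta:C\times C\to\mathbb R$. The equilibrium problem [1] asks for a point of
$$\mathrm{EP}(\Theta)=\{x\in C:\Theta(x,y)\ge0,\ \forall y\in C\}.$$
Following Mastroeni [2], we call $\Theta$ *Lipschitz-type continuous* on $C$ with constants $c_1,c_2>0$ if
$$\Theta(x,z)\le\Theta(x,y)+\Theta(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in C.\tag{1.1}$$

Under this condition, Quoc, Muu and Nguyen [3] carried Korpelevich's extragradient method [4] over to equilibrium problems. Their iterates stay in $C$. The situation changes for the subgradient extragradient method of Censor, Gibali and Reich [5], which was adapted to equilibrium problems by Hieu [6] and by Dadashi, Iyiola and Shehu [7]. Its second subproblem is solved over a half-space, so the bifunction is needed outside $C$. Inertial extrapolation has the same effect; see, e.g., [8, 9, 10].

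One response is to assume (1.1) on all of $\mathcal H$. Ceng [8] assumes convexity of the sections on $\mathcal H$, but (1.1) only on $C$. His analysis then invokes a consequence of (1.1) at triples $(p_n,y_n,z_n)$ of which only the middle point is known to be feasible. Example 3.2 below shows that the values outside $C$ cannot be arbitrary. However, these values are not part of the equilibrium problem, and one is free to choose them. This raises the following question.

*Does a Lipschitz-type bifunction with convex sections on $C$ have an extension of the same kind to $\mathcal H$? Can its constants, and hence the admissible step-sizes, be essentially kept?*

For Lipschitz mappings, the corresponding question is answered by Kirszbraun's theorem [11], of which constructive versions are given in [12, 13]. A single Lipschitz convex function extends by infimal convolution [14]; see [15, 16] for smooth convex and for quasiconvex functions. Together, the results of [11, 14] extend bifunctions of the form $\langle Ax,y-x\rangle+g(y)-g(x)$, where $A$ is Lipschitz and $g$ is Lipschitz and convex. We know of no extension theorem for general bifunctions satisfying (1.1). The obvious candidates each keep one of the two properties. The bifunction $\Theta(P_Cx,P_Cy)$ satisfies (1.1), but its sections need not be convex. Extending the sections separately keeps convexity, but gives no control of (1.1).

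In this paper, we prove that the answer is affirmative in every Hilbert space, with constants $c_1+\varepsilon$ and $c_2+\varepsilon$, provided that the sections have a common Lipschitz constant (Theorem 3.1). No interior point of $C$, no monotonicity, and no continuity in the first variable is required. For bounded $C$, the proviso characterizes the existence of such an extension that is bounded on bounded sets (Theorem 3.2). It does not follow from the hypotheses of [8], even on a disk (Example 3.1). In finite dimension, a second extension is obtained from a retraction onto $C$. In infinite dimension, this approach fails for some compact $C$ (Theorem 3.3). Finally, we apply the extension to the algorithm of [8] (Theorem 3.4).

Our formula is modeled on the Moreau–Yosida regularization of saddle functions of Attouch and Wets [17]. It uses the proximal steps of the auxiliary problem principle [2]. The main points are to let the regularization parameter vanish in proportion to the distance from $C$, and to show that almost maximizers in the formula are almost fixed by the proximal step.

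## 2. PRELIMINARIES

A bifunction $\Theta$ is *monotone* if $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y$ in its domain. It is *pseudomonotone* if $\Theta(x,y)\ge0$ implies $\Theta(y,x)\le0$. We use the following conditions on $\Theta:C\times C\to\mathbb R$:

- (H1) $\Theta(x,x)=0$ and $\Theta(x,\cdot)$ is convex for every $x\in C$;
- (H2) $\Theta$ satisfies (1.1) with constants $c_1,c_2>0$;
- (H3) there is $M>0$ such that every section of $\Theta$ is $M$-Lipschitz on $C$.

By an *extension* of $\Theta$ we mean a function $\mathcal H\times\mathcal H\to\mathbb R$ which agrees with $\Theta$ on $C\times C$, vanishes on the diagonal, and has convex continuous sections. Its sections are then subdifferentiable everywhere.

For a convex $M$-Lipschitz function $g:C\to\mathbb R$, a point $y\in\mathcal H$ and $t\ge0$, set
$$J(y,t)=\operatorname{argmin}\{tg(w)+\tfrac12\|y-w\|^2:w\in C\}.$$
In particular, $J(y,0)=P_Cy$.

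**Lemma 2.1.** *For all $y,y'\in\mathcal H$ and $t,t'\ge0$,*
$$\|J(y,t)-J(y',t')\|\le\|y-y'\|+M|t-t'|.$$

*Proof.* Put $w=J(y,t)$ and $w'=J(y',t')$. Optimality gives
$$t(g(w')-g(w))\ge\langle y-w,w'-w\rangle,\qquad t'(g(w)-g(w'))\ge\langle y'-w',w-w'\rangle.$$
Adding, we get $\|w-w'\|^2\le\langle y-y',w-w'\rangle+(t-t')(g(w')-g(w))$, and the claim follows. $\square$

**Lemma 2.2.** *Let $g:C\to\mathbb R$ be convex and $M$-Lipschitz. Let $a>0$, $b\in(0,\infty]$, $K\ge(1+aM)^2/(2a)$, and $t(y)=\min\{a\,d(y),b\}$. Define $G=g$ on $C$ and*
$$G(y)=\min_{w\in C}\Big\{g(w)+\frac{\|y-w\|^2}{2t(y)}\Big\}+Kd(y),\quad y\notin C.$$
*Then $G$ is convex on $\mathcal H$.*

*Proof.* The function $V(y,t)=\min_{w\in C}\{g(w)+\|y-w\|^2/(2t)\}$ is jointly convex on $\mathcal H\times(0,\infty)$ and nonincreasing in $t$. Since $s\mapsto\min\{as,b\}$ is concave,
$$h(y,s)=V(y,\min\{as,b\})+Ks$$
is jointly convex on $\mathcal H\times(0,\infty)$.

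Freezing the minimizer gives a differentiable majorant of the convex function $V(y,\cdot)$ which touches it at $t$. Hence $\partial V/\partial t=-\|y-J(y,t)\|^2/(2t^2)$. If $s>d(y)$, then Lemma 2.1 yields
$$\|y-J(y,as)\|\le d(y)+aMs\le(1+aM)s.$$
For such $s$, we have $\partial h/\partial s\ge K-(1+aM)^2/(2a)\ge0$ when $as<b$, and $\partial h/\partial s=K$ when $as>b$. So $h(y,\cdot)$ is nondecreasing on $(d(y),\infty)$.

For $y\in C$, we also have $g(y)-M^2t/2\le V(y,t)\le g(y)$. Therefore, for every $y\in\mathcal H$,
$$G(y)=\inf\{h(y,s):s>d(y)\}.$$
The set $\{(y,s):s>d(y)\}$ is convex, and hence so is $G$. $\square$

The next two lemmas are needed only for the algorithm.

**Lemma 2.3.** [18] *Let $F:\mathcal H\to\mathcal H$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, let $0<\nu<2\eta/\kappa^2$, and put $\tau=1-\sqrt{1-\nu(2\eta-\nu\kappa^2)}$. For $\beta\in(0,1]$, the mapping $I-\beta\nu F$ is $(1-\beta\tau)$-Lipschitz.*

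**Lemma 2.4.** [19] *Let $a_k\ge0$, $s_k\in(0,1)$, $\sum_k s_k=\infty$ and $a_{k+1}\le(1-s_k)a_k+s_kb_k$. Suppose that $\limsup_j b_{k_j}\le0$ for every subsequence with $\liminf_j(a_{k_j+1}-a_{k_j})\ge0$. Then $a_k\to0$.*

## 3. MAIN RESULTS

We begin with the formula for the extension.

**Construction 3.1.** Let $\Theta$ satisfy (H1)–(H3), and let $\varepsilon>0$. Put
$$c=c_1+c_2,\qquad\delta=\min\Big\{\frac14,\frac{\varepsilon}{24c}\Big\},\qquad t(y)=\min\Big\{\frac{\delta}{M}d(y),\frac{\delta^2}{c}\Big\}.$$
For $y\notin C$ and $w\in C$, let
$$q(y,w)=\frac{\|y-w\|^2}{2t(y)}+\frac M\delta d(y).$$
For $y\in C$, let $q(y,y)=0$ and $q(y,w)=+\infty$ if $w\ne y$. Define
$$\widetilde\Theta(x,y)=\sup_{u\in C}\Big\{\min_{w\in C}\big[\Theta(u,w)+q(y,w)\big]-q(x,u)\Big\},\quad x,y\in\mathcal H.\tag{3.1}$$

**Theorem 3.1.** *Let $\Theta$ satisfy (H1)–(H3), and let $\varepsilon>0$. Then (3.1) is an extension of $\Theta$ which is bounded on bounded sets and Lipschitz-type continuous on $\mathcal H$ with constants $c_1+\varepsilon$ and $c_2+\varepsilon$. Moreover:*

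- *(i) if $\Theta$ is monotone on $C$, then $\widetilde\Theta$ is monotone on $\mathcal H$;*
- *(ii) $\{x\in\mathcal H:\widetilde\Theta(x,y)\ge0,\ \forall y\in\mathcal H\}=\mathrm{EP}(\Theta)$;*
- *(iii) if $\Theta$ is pseudomonotone on $C$, then $\widetilde\Theta(y,x^*)\le0$ for all $y\in\mathcal H$ and $x^*\in\mathrm{EP}(\Theta)$.*

*Proof.* Denote the minimum in (3.1) by $G_u(y)$, and its unique minimizer by $S_yu$. Thus $S_yu=J(y,t(y))$ for $g=\Theta(u,\cdot)$, and Lemma 2.1 gives
$$\|S_yu-S_zu\|\le(1+\delta)\|y-z\|,\quad u\in C,\ y,z\in\mathcal H.\tag{3.2}$$
Let $D(x)=C$ if $x\notin C$, and $D(x)=\{x\}$ if $x\in C$. Then $S_xu\in D(x)$ for every $u\in C$, and
$$\widetilde\Theta(x,y)=\sup_{u\in D(x)}E_u(x,y),\qquad E_u(x,y):=G_u(y)-q(x,u).$$
In particular, $\widetilde\Theta=\Theta$ on $C\times C$. The rest of the proof has five steps.

*Step 1.* We show that
$$\|S_xu-S_xS_xu\|\le\delta\|u-S_xu\|,\quad u\in C,\tag{3.3}$$
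$$E_u(x,x)\le-\frac{c}{2\delta^2}\|u-S_xu\|^2,\quad u\in D(x).\tag{3.4}$$

Both statements are trivial if $x\in C$. Let $x\notin C$. Since $t(x)\le\delta^2/c$, strong convexity gives
$$\Theta(u,w)+q(x,w)\ge G_u(x)+\frac c{2\delta^2}\|w-S_xu\|^2,\quad u,w\in C.\tag{3.5}$$
Taking $w=u$ proves (3.4). Now put $v=S_xu$ and $v'=S_xv$. Add (3.5) for the pairs $(u,v')$ and $(v,v)$, and use (H2):
$$\frac c{\delta^2}\|v-v'\|^2\le\Theta(u,v')-\Theta(u,v)-\Theta(v,v')\le c_1\|u-v\|^2+c_2\|v-v'\|^2.$$
As $c/\delta^2-c_2\ge c_1/\delta^2$, this proves (3.3).

*Step 2.* We show that $\widetilde\Theta$ is an extension which is bounded on bounded sets.

By (H1) and (H3), $|\Theta(u,w)|\le M\|u-w\|$. Choosing $w=P_Cy$ in (3.1), and maximizing over the value of $\|u-x\|$, we obtain
$$\widetilde\Theta(x,y)\le M\|x-P_Cy\|+q(y,P_Cy)+\frac{M^2\delta^2}{2c}.$$
The right-hand side is bounded on bounded sets, because
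$$q(y,P_Cy)\le\frac{3M}{2\delta}d(y)+\frac c{2\delta^2}d(y)^2.$$

Lemma 2.2 applies with $a=\delta/M$, $b=\delta^2/c$ and $K=M/\delta$, since $(1+\delta)^2\le2$. Hence each $G_u$ is convex, and so is $\widetilde\Theta(x,\cdot)$.

By (3.4), $\widetilde\Theta(x,x)\le0$. For $x\notin C$, take $u_0\in C$ and put $u_{k+1}=S_xu_k$. This sequence converges by (3.3), so
$$E_{u_k}(x,x)=\Theta(u_k,u_{k+1})+q(x,u_{k+1})-q(x,u_k)\to0.$$
Thus $\widetilde\Theta(x,x)=0$ for all $x$. Convexity now gives $\widetilde\Theta(x,y)\ge-\widetilde\Theta(x,2x-y)$. Consequently, $\widetilde\Theta$ is bounded on bounded sets, and its sections are continuous.

*Step 3.* We show that, if $u_k\in D(x)$ and $E_{u_k}(x,z)\to\widetilde\Theta(x,z)$, then
$$\limsup_{k\to\infty}\|u_k-S_xu_k\|\le3\delta\|x-z\|.\tag{3.6}$$

Let $x,y,z\in\mathcal H$ and $u\in D(x)$, and put $v=S_yu$ and $w=S_zv$. By (H2),
$$\begin{aligned}E_u(x,z)&\le\Theta(u,w)+q(z,w)-q(x,u)\\&\le E_u(x,y)+E_v(y,z)+c_1\|u-v\|^2+c_2\|v-w\|^2.\end{aligned}$$
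By (3.2) and (3.3),
$$\|v-w\|\le\|v-S_yv\|+\|S_yv-S_zv\|\le\delta\|u-v\|+(1+\delta)\|y-z\|.$$
Therefore,
$$E_u(x,z)\le E_u(x,y)+\widetilde\Theta(y,z)+c_1\|u-S_yu\|^2+c_2\big(\delta\|u-S_yu\|+(1+\delta)\|y-z\|\big)^2.\tag{3.7}$$

Take $y=x$, and write $r=\|u-S_xu\|$. Using (3.4) and $\delta\le1/4$, we find
$$\begin{aligned}\widetilde\Theta(x,z)-E_u(x,z)&\ge\frac c{2\delta^2}r^2-c_1r^2-c_2\Big(r^2+\frac{25}8\|x-z\|^2\Big)\\&\ge c\Big(\frac7{16\delta^2}r^2-\frac{25}8\|x-z\|^2\Big).\end{aligned}$$
The left-hand side tends to zero along $\{u_k\}$. Since $50/7<9$, (3.6) follows.

*Step 4.* We prove the Lipschitz-type inequality on $\mathcal H$.

Fix $x,y,z\in\mathcal H$, and put $s_1=\|x-y\|$, $s_2=\|y-z\|$ and $s=s_1+s_2$. Choose $\{u_k\}$ as in Step 3. By (3.2) and (3.6),
$$\limsup_{k\to\infty}\|u_k-S_yu_k\|\le3\delta s+(1+\delta)s_1\le s_1+4\delta s\le2s.$$
Passing to the limit in (3.7), we get
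$$\widetilde\Theta(x,z)\le\widetilde\Theta(x,y)+\widetilde\Theta(y,z)+c_1(s_1+4\delta s)^2+c_2(s_2+4\delta s)^2.$$
For $i=1,2$,
$$(s_i+4\delta s)^2\le s_i^2+12\delta s^2\le s_i^2+24\delta(s_1^2+s_2^2).$$
Since $24\delta c\le\varepsilon$, the inequality holds with constants $c_1+\varepsilon$ and $c_2+\varepsilon$.

*Step 5.* We prove (i)–(iii).

For $u\in D(x)$ and $v\in D(y)$, we have $G_u(y)\le\Theta(u,v)+q(y,v)$ and $G_v(x)\le\Theta(v,u)+q(x,u)$. Hence
$$E_u(x,y)+E_v(y,x)\le\Theta(u,v)+\Theta(v,u),$$
which gives (i).

If $x\in\mathrm{EP}(\Theta)$, then $\widetilde\Theta(x,\cdot)=G_x\ge0$, because $q\ge0$. Conversely, a point $x\in C$ with $\widetilde\Theta(x,\cdot)\ge0$ lies in $\mathrm{EP}(\Theta)$. If $x\notin C$, then $\|u-P_Cx\|\le\|u-x\|$ for $u\in C$, and so
$$\widetilde\Theta(x,P_Cx)\le\sup_{u\in C}\{M\|u-x\|-q(x,u)\}\le\frac{M^2t(x)}2-\frac M\delta d(x)<0.$$
This proves (ii).

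Under the assumptions of (iii), $\Theta(u,x^*)\le0$ for all $u\in C$. Hence $\widetilde\Theta(y,x^*)=\sup_u\{\Theta(u,x^*)-q(y,u)\}\le0$. $\square$

On bounded sets, (H3) is the exact condition. It is needed even if one asks for (1.1) only at triples with a feasible middle point, which are the triples used in [8].

**Theorem 3.2.** *Let $C$ be bounded, and let $\Theta$ satisfy (H1) and (H2). The following are equivalent:*

- *(i) $\Theta$ satisfies (H3);*
- *(ii) for every $\varepsilon>0$, $\Theta$ has an extension, bounded on bounded sets, which is Lipschitz-type continuous on $\mathcal H$ with constants $c_1+\varepsilon$ and $c_2+\varepsilon$;*
- *(iii) $\Theta$ has an extension, bounded on bounded sets, which satisfies the inequality in (1.1) with some constants for all $x,z\in\mathcal H$ and $y\in C$.*

*If $C$ is compact, boundedness on bounded sets may be omitted from (iii).*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is trivial.

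Let $\Phi$ be an extension as in (iii), with both constants at most $k$. We may assume that $0\in C$. Put $g=\Phi(0,\cdot)$. Convexity and the inequality at $(x,0,-x)$ give
$$2\Phi(x,0)\le\Phi(x,-x)\le\Phi(x,0)+g(-x)+2k\|x\|^2.$$
Combining this with the inequality at $(x,0,z)$, and using also the inequality at $(0,x,y)$, we obtain
$$\Phi(x,z)\le g(-x)+g(z)+3k\|x\|^2+k\|z\|^2,$$
$$\Phi(x,y)\ge g(y)-g(x)-k\|x\|^2-k\|x-y\|^2$$
for $x,y\in C$ and $z\in\mathcal H$.

For some $\rho>0$, the function $g$ is bounded on $-C$ and on $C_\rho=\{z:d(z)\le\rho\}$. If $C$ is compact, this follows from the continuity of $g$ alone. So there is $B>0$ such that $\Phi\le B$ on $C\times C_\rho$ and $\Phi\ge-B$ on $C\times C$.

For distinct $y,y'\in C$, put $z=y'+\rho(y'-y)/\|y'-y\|$. By convexity,
$$\frac{\Theta(x,y')-\Theta(x,y)}{\|y'-y\|}\le\frac{\Phi(x,z)-\Phi(x,y')}\rho\le\frac{2B}\rho,\quad x\in C.$$
This is (H3). $\square$

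**Example 3.1.** Let $C$ be the closed unit disk in $\mathbb R^2$, and let $e_k=(\cos\frac1k,\sin\frac1k)$. Choose $\rho_k\in(0,2^{-k}]$ so that the closed balls $B(e_k,3\rho_k)$ are pairwise disjoint. Let $\chi_k:\mathbb R^2\to[0,1]$ be continuous, equal to $1$ on $B(e_k,2\rho_k)$, and equal to $0$ outside $B(e_k,3\rho_k)$. For $x,y\in\mathbb R^2$, put
$$g_k(y)=\max\{0,\ k(\langle y,e_k\rangle-1)+\rho_k^2/2\},\qquad\Theta(x,y)=\sum_{k\ge1}\chi_k(x)\big(g_k(y)-g_k(x)\big).$$
For fixed $x$, at most one $\chi_k(x)$ is nonzero. So each section is convex and Lipschitz on $\mathbb R^2$. On $\mathbb R^2\times C$, the $k$th term is bounded in absolute value by $3k\rho_k+\rho_k^2/2$. Hence $\Theta$ is continuous there.

On $C$, the function $g_k$ is at most $\rho_k^2/2$ and vanishes outside $B(e_k,\rho_k)$. With $g=\sum_kg_k$, it follows that, for $x,y\in C$,
$$\Theta(x,y)=g(y)-g(x)-e(x,y),\qquad0\le e(x,y):=\sum_k(1-\chi_k(x))g_k(y)\le\tfrac12\|x-y\|^2.$$
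Thus $\Theta$ is monotone on $C$ and satisfies (1.1) there with $c_1=c_2=1/2$. All of the conditions (A1)–(A4) of [8] hold, and $0\in\mathrm{EP}(\Theta)$.

However, the least Lipschitz constant of $\Theta(e_k,\cdot)$ on $C$ is $k$. By Theorem 3.2, the restriction of $\Theta$ to $C\times C$ has no Lipschitz-type extension, whatever the constants.

Next, we ask whether (3.1) can be replaced by a formula
$$\Theta^\sharp(x,y)=\Theta(Rx,Ry)+M\big(\psi(y)-\psi(x)\big),\tag{3.8}$$
where the retraction $R:\mathcal H\to C$ and the function $\psi:\mathcal H\to\mathbb R$ do not depend on $\Theta$. Testing (3.8) on $\Theta(x,y)=\langle\xi,y-x\rangle$ with $M=1$, we see that it is necessary that
$$\langle\xi,R(\cdot)\rangle+\psi\ \text{ is convex and continuous whenever }\|\xi\|\le1.\tag{3.9}$$
In the terminology of Veselý and Zajíček [20], $R$ is delta-convex with control function $\psi$. The choice $R=P_C$ can fail already in the plane, where $P_C$ need not be directionally differentiable [21]. We therefore average perturbed projections. The integration by parts used below is a standard device for perturbed optimization problems; see [22].

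**Theorem 3.3.** *(i) Let $\dim\mathcal H<\infty$ and $\delta>0$. For every nonempty closed convex $C$, there are a $(1+\delta)$-Lipschitz retraction $R$ onto $C$ and a function $\psi$ vanishing on $C$ which satisfy (3.9). For every $\Theta$ satisfying (H1)–(H3), formula (3.8) then gives a Lipschitz-type extension with constants $(1+\delta)^2c_1$ and $(1+\delta)^2c_2$.*

*(ii) Let $\dim\mathcal H=\infty$. There is a compact convex $C\subset\mathcal H$ for which no retraction $R$ onto $C$ and no function $\psi$ satisfy (3.9).*

*Proof.* (i) Let $\mathcal H=\mathbb R^n$ and $m=n/\delta$. Let $Z$ be a random vector with density proportional to $e^{-m\|z\|}$, so that $\mathbb E\|Z\|=\delta$. Then
$$Ry=\mathbb E\,P_C\big(y+d(y)Z\big)$$
is a $(1+\delta)$-Lipschitz retraction onto $C$.

Let $W_z$ be the convex function given by Lemma 2.2 for $g=-\langle z,\cdot\rangle$, $a=1$, $b=\infty$ and $K=K_z:=(1+\|z\|)^2/2$. For fixed $y$, the function $z\mapsto W_z(y)-K_zd(y)$ is a minimum of affine functions. It has the continuous supergradient $-P_C(y+d(y)z)$, which is therefore its gradient, and it grows at most quadratically. Integrating by parts, and using $\mathbb E[K_ZZ/\|Z\|]=0$, we obtain
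$$Ry=-m\,\mathbb E\Big[\frac Z{\|Z\|}W_Z(y)\Big].$$

Put $\psi=m\,\mathbb EW_Z$. This function vanishes on $C$, since $\mathbb EZ=0$. For $\|\xi\|\le1$,
$$\langle\xi,Ry\rangle+\psi(y)=m\,\mathbb E\Big[\Big(1-\frac{\langle\xi,Z\rangle}{\|Z\|}\Big)W_Z(y)\Big]$$
is finite and convex in $y$. This proves (3.9).

A convex $M$-Lipschitz function on $C$ has a convex $M$-Lipschitz extension [14]. Hence it is a supremum of affine functions whose slopes have norm at most $M$. By (3.9), the sections of (3.8) are convex. In the Lipschitz-type inequality the terms with $\psi$ cancel, and the stated constants follow.

(ii) Choose mutually orthogonal subspaces $\mathcal H_n\cong\mathbb R^n$, $n\ge1$. Let $Q_n=[-n^{-2},n^{-2}]^n\subset\mathcal H_n$ and $C=\{\sum_n u_n:u_n\in Q_n\}$. This set is compact and convex.

Suppose that $R$ and $\psi$ satisfy (3.9). Since $\psi$ is continuous and $R$ is bounded, the convex functions in (3.9) are uniformly bounded near $0$. Hence $\psi$ and $R$ are $L$-Lipschitz on a ball about $0$, for some $L$. Fix an integer $j>16L^2$. Choose $n>j$ so large that this ball contains $3Q_n$ and
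$$\frac{2L\sqrt{nj}}{n-j}\le\frac13.$$
Restrict $R$ and $\psi$ to $\mathcal H_n$, project the values of $R$ onto $\mathcal H_n$, and rescale arguments and values by $n^2$. Keeping the notation, we have $L$-Lipschitz maps $\psi$ and $R$ on $[-3,3]^n$ such that $R$ is a retraction onto $[-1,1]^n$, and $\psi\pm R_k$ is convex for each coordinate $k$.

Let $X,Y$ be independent and uniform on $\{-1,1\}^n$, and let $\{e_i\}$ be the standard basis. For $S\subset\{1,\dots,n\}$, put $X^S=X+2\sum_{i\in S}Y_ie_i$. Suppose that $|S|<j$, and put $a_k=\mathbb E[X_kR_k(X^S)]$. Since $RX=X$, we have $\|R(X^S)-X\|\le2L\sqrt j$. Hence
$$\sum_{k\notin S}(1-a_k)\le2L\sqrt{nj},$$
so $a_k\ge2/3$ for some $k\notin S$.

Apply Jensen's inequality in $Y_k$ to the convex function $\psi+X_kR_k$:
$$\mathbb E\psi(X^{S\cup\{k\}})-\mathbb E\psi(X^S)\ge a_k-\mathbb E[X_kR_k(X^{S\cup\{k\}})].$$
Conditionally on $Y_k=X_k$, the last expectation is at most $1$. Conditionally on $Y_k=-X_k$, the $k$th coordinate changes sign, and the expectation equals $-a_k$. The right-hand side is therefore at least $\frac32a_k-\frac12\ge\frac12$.

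Starting with the empty set, we reach in this way a set $S$ of size $j$ with
$$j/2\le\mathbb E\psi(X^S)-\mathbb E\psi(X)\le2L\sqrt j.$$
This contradicts $j>16L^2$. $\square$

We now return to the algorithm of [8]. From here on, we assume the following.

- $\Theta:C\times C\to\mathbb R$ satisfies (H1)–(H3) and is pseudomonotone. For each $y\in C$, the function $\Theta(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.
- $T_1,\dots,T_N$ are nonexpansive mappings on $\mathcal H$, indexed cyclically by $T_{n+N}=T_n$. The mapping $T$ is quasi-nonexpansive on $\mathcal H$, and $I-T$ is demiclosed at zero.
- $\Omega=\mathrm{EP}(\Theta)\cap\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\ne\emptyset$.
- $F,\nu,\tau$ are as in Lemma 2.3, and $f:\mathcal H\to\mathcal H$ is $\zeta$-Lipschitz with $\zeta<\tau$.
- $\beta_n>0$, $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $\beta_n+\gamma_n\le1$. The sequences $\{\gamma_n\}$ and $\{\sigma_n\}$ lie in a compact subinterval of $(0,1)$.

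**Algorithm 3.1.** *Initial Step:* Take $x_0,x_1\in\mathcal H$, $\mu\in(0,1]$ and
$$\{\lambda_n\}\subset[\lambda',\lambda'']\subset\Big(0,\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\}\Big).$$
Choose $\varepsilon>0$ with $\theta:=1-2\lambda''(\max\{c_1,c_2\}+\varepsilon)>0$, and define $\widetilde\Theta$ by (3.1).

*Step 1.* Choose $\alpha_n\ge0$ so that $\alpha_n\|x_n-x_{n-1}\|=o(\beta_n)$, and put $p_n=x_n+\alpha_n(x_n-x_{n-1})$.

*Step 2.* Find $y_n=\operatorname{argmin}\{\lambda_n\widetilde\Theta(p_n,y)+\frac12\|p_n-y\|^2:y\in C\}$.

*Step 3.* Select $w_n\in\partial\widetilde\Theta(p_n,\cdot)(y_n)$ so that
$$C_n=\{z\in\mathcal H:\langle p_n-\lambda_nw_n-y_n,z-y_n\rangle\le0\}$$
contains $C$. Find $z_n=\operatorname{argmin}\{\mu\lambda_n\widetilde\Theta(y_n,y)+\frac12\|p_n-y\|^2:y\in C_n\}$.

*Step 4.* Put $v_n=\sigma_np_n+(1-\sigma_n)T_np_n$ and
$$x_{n+1}=\beta_nf(z_n)+\gamma_nv_n+((1-\gamma_n)I-\beta_n\nu F)Tz_n.$$

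**Remark 3.1.** This is Algorithm 3.1 of [8], run with $\widetilde\Theta$ and with two changes. We prescribe a range for the step-sizes instead of using the update rule given there. We also require $C\subset C_n$. The optimality condition in Step 2 supplies a suitable $w_n$, whereas an arbitrary subgradient need not have this property.

**Theorem 3.4.** *Under the assumptions above, the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $x^*\in\Omega$ such that $\langle(\nu F-f)x^*,p-x^*\rangle\ge0$ for all $p\in\Omega$.*

*Proof.* The argument follows [8], with the iterations grouped into cycles. By Minty's argument, $\mathrm{EP}(\Theta)=\{x\in C:\Theta(y,x)\le0,\ \forall y\in C\}$. So $\Omega$ is closed and convex, and $x^*$ is the fixed point of the contraction $P_\Omega(f+I-\nu F)$. Put $\xi=(f-\nu F)x^*$, $\omega=\tau-\zeta$ and $\Gamma_n=\|x_n-x^*\|^2$.

*Step 1.* We estimate $\|z_n-x^*\|$. The definition of $z_n$ gives
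$$\mu\lambda_n\big(\Theta(y_n,y)-\widetilde\Theta(y_n,z_n)\big)\ge\langle p_n-z_n,y-z_n\rangle,\quad y\in C.\tag{3.10}$$
Since $w_n$ is a subgradient and $z_n\in C_n$,
$$\lambda_n\big(\widetilde\Theta(p_n,z_n)-\widetilde\Theta(p_n,y_n)\big)\ge\langle p_n-y_n,z_n-y_n\rangle.$$
Take $y=x^*$ in (3.10), use $\Theta(y_n,x^*)\le0$, and apply Theorem 3.1 at $(p_n,y_n,z_n)$. We obtain
$$2\langle z_n-p_n,x^*-z_n\rangle\ge2\mu\langle p_n-y_n,z_n-y_n\rangle-\mu(1-\theta)\big(\|p_n-y_n\|^2+\|y_n-z_n\|^2\big).$$
Expanding the inner products and using $\mu\le1$, we get
$$\|z_n-x^*\|^2\le\|p_n-x^*\|^2-\mu\theta\big(\|p_n-y_n\|^2+\|y_n-z_n\|^2\big).\tag{3.11}$$

*Step 2.* We derive two recursions. By (3.11) and Lemma 2.3 with $\beta=\beta_n/(1-\gamma_n)$,
$$\|x_{n+1}-x^*-\beta_n\xi\|\le(1-\omega\beta_n)\|p_n-x^*\|.$$
Hence $\{x_n\}$, $\{p_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded, and
$$\Gamma_{n+1}\le(1-\omega\beta_n)\Gamma_n+2\beta_n\langle\xi,x_{n+1}-x^*\rangle+o(\beta_n).\tag{3.12}$$
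Put
$$r_n=\|p_n-y_n\|+\|y_n-z_n\|+\|p_n-T_np_n\|+\|p_n-Tz_n\|.$$
Up to $O(\beta_n)$, the point $x_{n+1}$ is a convex combination of $p_n$, $T_np_n$ and $Tz_n$, with weights bounded away from zero. The identity for the squared norm of a convex combination and (3.11) give, for some $\theta'>0$,
$$\Gamma_{n+1}\le\Gamma_n-\theta'r_n^2+O(\beta_n),\qquad\|x_{n+1}-x_n\|\le r_n+O(\beta_n).\tag{3.13}$$

*Step 3.* We prove convergence. Put $a_k=\Gamma_{kN}$ and $s_k=1-\prod_{n=kN}^{kN+N-1}(1-\omega\beta_n)$. Then $\sum_k s_k=\infty$, and (3.12) gives $a_{k+1}\le(1-s_k)a_k+s_kb_k$, where
$$b_k=\frac2\omega\max_{kN<n\le kN+N}\langle\xi,x_n-x^*\rangle+o(1).$$
Suppose that $\liminf_j(a_{k_j+1}-a_{k_j})\ge0$. By (3.13), $r_n\to0$ along the cycles $k_jN\le n<k_jN+N$, and all iterates in the $j$th cycle, including its endpoint, are at distance $o(1)$ from $x_{k_jN}$.

Let $\bar x$ be a weak cluster point of $\{x_{k_jN}\}$. Then $\bar x\in C$. Each $T_i$ occurs in each cycle, so demiclosedness shows that $\bar x$ is fixed by $T,T_1,\dots,T_N$. Since $\widetilde\Theta$ is bounded on bounded sets, its sections are uniformly Lipschitz there. Thus $\widetilde\Theta(y_n,z_n)\to0$ along these cycles. Now (3.10) and weak upper semicontinuity give $\bar x\in\mathrm{EP}(\Theta)$.

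Hence $\bar x\in\Omega$ and $\langle\xi,\bar x-x^*\rangle\le0$, so that $\limsup_jb_{k_j}\le0$. Lemma 2.4 gives $a_k\to0$, and then (3.13) gives $\Gamma_n\to0$. $\square$

**Example 3.2.** An arbitrary extension cannot replace $\widetilde\Theta$ in Theorem 3.4. Let $\mathcal H=\mathbb R$, $C=[-1,1]$, $\Theta=0$ and $\lambda_n=\lambda$. The bifunction
$$\Phi(x,y)=\lambda^{-1}\max\{x-1,0\}(y-x)$$
is a continuous monotone extension of $\Theta$. Take $T=T_i=F=I$, $\nu=1$, $f\equiv2$ and $x_0=x_1=2$. The algorithm run with $\Phi$ gives $p_n=2$, $y_n=1$, $C_n=\mathbb R$ and $z_n=2$. Thus $x_n=2\notin C$ for all $n$.

**Remark 3.2.** (i) We do not know whether Theorem 3.1 holds with $\varepsilon=0$ for some other extension. This does not affect the step-sizes, because their upper bound is strict.

(ii) For unbounded $C$, condition (H3) is sufficient but not necessary, as $\langle x,y-x\rangle$ on a half-space shows. We do not characterize extendability in that case.

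(iii) We do not claim that $\widetilde\Theta$ inherits pseudomonotonicity on all of $\mathcal H$, beyond Theorem 3.1(iii). Evaluating (3.1) also requires optimization over $C$. Theorem 3.4 shows that suitable values outside $C$ exist, and makes no claim about the cost of computing them.
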